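# PAC Ranking Is Near-Linear or Quadratic in Every Weakly Transitive Model Closed under Deletion and Capping

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask which assumptions on pairwise preferences allow $n$ items to be ranked with few noisy comparisons. We answer this for every model that satisfies Weak Stochastic Transitivity and is closed under deleting items and under capping the strength of preferences. Exactly one of two things happens. Either, for every fixed accuracy $\epsilon$, PAC ranking takes $\mathcal O(n\log^6 n\,\log(n/\delta))$ expected comparisons, or, for all small $\epsilon$, it requires $\Omega(n^2)$. The second case occurs precisely when the model approximates arbitrarily large copies of one of three explicit configurations. Under Medium Stochastic Transitivity, closure under deletion suffices and one configuration decides the answer. The same proof shows that topological sorting by adjacency queries is near-linear or quadratic in every hereditary class of acyclic digraphs.

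## 1. Introduction

### 1.1. Background and motivation

The cost of ranking from noisy comparisons is very sensitive to what one assumes about the preferences. Falahatgar et al. (2018) showed that $\Theta(n\log n/\epsilon^2)$ comparisons are needed and suffice under Strong Stochastic Transitivity together with the Stochastic Triangle Inequality. Relaxing the first assumption to Medium Stochastic Transitivity raises the cost to $\Omega(n^2)$. So does dropping the second (Falahatgar et al., 2017a).

These results concern individual models. They do not say which feature of a model makes ranking cheap, or whether some natural assumption gives an intermediate cost such as $n^{3/2}$. We treat all assumptions with two closure properties at once. Within this family there are no intermediate exponents, and there are exactly three causes of quadratic cost.

### 1.2. Notation and problem formulation

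Each comparison of items $x,y$ independently returns $x$ with unknown probability $\frac12+\tilde p_{x,y}$. We call $\tilde p_{x,y}=-\tilde p_{y,x}$ the *bias*. An *instance* is a finite matrix of biases that satisfies *Weak Stochastic Transitivity (WST)*: there is a hidden linear order $\succ$ with $\tilde p_{x,y}\ge0$ whenever $x\succ y$. The usual further assumptions require, for all $x\succ y\succ z$:

- *Medium Stochastic Transitivity (MST):* $\tilde p_{x,z}\ge\min(\tilde p_{x,y},\tilde p_{y,z})$.
- *Strong Stochastic Transitivity (SST):* $\tilde p_{x,z}\ge\max(\tilde p_{x,y},\tilde p_{y,z})$.
- *Stochastic Triangle Inequality (STI):* $\tilde p_{x,z}\le\tilde p_{x,y}+\tilde p_{y,z}$.

Let $0<\epsilon<1/2$ and $0<\delta\le1/2$. An *$\epsilon$-ranking* is an ordering that places $x$ above $y$ whenever $\tilde p_{x,y}>\epsilon$. A *model* $\mathcal M$ is a set of instances, of any sizes, that is invariant under relabeling. A PAC ranking algorithm for $\mathcal M$ chooses comparisons adaptively and, on every instance of $\mathcal M$, outputs an $\epsilon$-ranking with probability at least $1-\delta$.

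*Capping at $c>0$* replaces each bias $\tilde p$ by $\max(-c,\min(c,\tilde p))$. It describes a judge who has the same preferences but limited reliability. A model is

- *hereditary* if it is closed under deleting items;
- *regular* if it is hereditary and closed under capping;
- *scale-free* if it is closed under multiplying all biases by a positive constant, provided they stay in $[-\frac12,\frac12]$.

Every combination of WST, MST, SST and STI is regular and scale-free. A set of items is *$\eta$-tied* if $|\tilde p_{x,y}|\le\eta$ for all its pairs.

### 1.3. Related work

Feige et al. (1994) ranked under constant noise, and Szörényi et al. (2015) under the Plackett–Luce model. Falahatgar et al. (2017b) gave a near-linear algorithm for SST+STI, which Falahatgar et al. (2018) made order-optimal. The quadratic lower bounds for SST and for MST+STI mentioned above are the closest work to ours. Both hide one biased pair among nearly fair coins, which is the first of our three configurations. Ren et al. (2019) and Lou et al. (2022) study exact ranking, with bounds that depend on the gaps of the instance.

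Without noise, Daskalakis et al. (2011) sort posets of width $w$ with $\mathcal O(n(w+\log n))$ queries. In generalized sorting (Huang et al., 2011), the pairs that can be compared are known in advance and determine a total order. Daliri & Mackey (2026), building on work of Khanna, Putterman and Song, solve that problem with $\mathcal O(n\log n)$ expected queries. Banerjee & Richards (2016) use $\mathcal O((n+q)\log n)$ queries when $q$ known pairs are forbidden, and Jiang et al. (2023) treat posets with a known query graph. In our setting the informative pairs are unknown, they need not form a transitive relation, and the width is unbounded. The hardness of finding one reversed edge in a complete bipartite graph, our third configuration, is familiar from bipartite sorting (see Goswami & Jacob, 2022).

Two of our subroutines adapt known ideas. PEEL follows the path-cover argument of Gallai & Milgram (1960) and the peeling procedure of Daskalakis et al. (2011). EXTRACT uses the random certificates of Lu et al. (2021). We prove the versions that we need.

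## 2. New results and Outline

**Three needles.** Take two disjoint sets $A=\{a_{-k},\dots,a_k\}$ and $B=\{b_{-k},\dots,b_k\}$. A *needle of size $k$ and height $c>0$* has $\tilde p_{a_0,b_0}=c$. Its other biases follow one of three patterns.

1. **Lone pair.** All other biases are $0$.
2. **Bridge.** $\tilde p_{a_i,a_j}=\tilde p_{b_i,b_j}=c$ for $i<j$, and all other biases between $A$ and $B$ are $0$.
3. **Upset.** Biases inside $A$ and inside $B$ are $0$, and $\tilde p_{b_j,a_i}=c$ for $(i,j)\ne(0,0)$.

A model *contains* a needle type at height $c$ if, for every $k$, that needle is an entrywise limit of instances of the model. It is *needle-free* if it contains no type at any height.

**Theorem 1.** *Let $\mathcal M$ be a regular model.*

*(a) If $\mathcal M$ contains a needle type at height $c$, then for $\epsilon<c$ and $\delta\le1/8$, PAC ranking requires $\Omega(n^2/c^2)$ expected comparisons in the worst case.*

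*(b) If $\mathcal M$ is needle-free, then for every $\epsilon$ there are a constant $C=C(\mathcal M,\epsilon)$ and a polynomial-time PAC ranking algorithm that uses at most $Cn\log^6n\,\log(n/\delta)$ expected comparisons.*

*(c) If $\mathcal M$ is also scale-free, then the bound in (a) becomes $\Omega(n^2/\epsilon^2)$ for every $\epsilon<1/4$, and in (b) one can take $C=C(\mathcal M)/\epsilon^2$.*

Estimating every bias takes $\mathcal O(\frac{n^2}{\epsilon^2}\log\frac n\delta)$ comparisons, so the lower bound in (c) is tight up to a logarithm.

**Interpretation.** Table 1 applies the theorem to several regular, scale-free models. Here $t\ge1$ and $\kappa\in(0,1]$ are fixed. A pair is *decisive* if its absolute bias is at least $\kappa$ times the largest bias in the instance.

| Model | Lone pair | Bridge | Upset | Ranking |
|---|---|---|---|---|
| WST, WST+STI | yes | yes | yes | $\Omega(n^2/\epsilon^2)$ |
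| MST, MST+STI, SST | yes | no | no | $\Omega(n^2/\epsilon^2)$ |
| SST+STI | no | no | no | $\tilde{\mathcal O}(n/\epsilon^2)$ |
| WST, and $\lvert\tilde p\rvert$ is a pseudometric | no | no | yes | $\Omega(n^2/\epsilon^2)$ |
| WST, and any three items include a decisive pair | no | yes | no | $\Omega(n^2/\epsilon^2)$ |
| WST, and a decisive pair joins any two disjoint sets of $t$ items | no | no | no | $\tilde{\mathcal O}(n/\epsilon^2)$ |
| MST, and for all $x,y$, any $t$ other items include a $z$ with $\max(\lvert\tilde p_{x,z}\rvert,\lvert\tilde p_{y,z}\rvert)\ge\kappa\lvert\tilde p_{x,y}\rvert$ | no | no | no | $\tilde{\mathcal O}(n/\epsilon^2)$ |

*Table 1.* Needles and ranking complexity. The exponents of $n$ in the first three rows were known.

Rows two, four and five show that none of the three needles can be omitted. For $t\ge2$, row six is a near-linear model that does not even satisfy MST. Row seven includes SST+STI already for $t=1$ and $\kappa=1/2$.

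Section 3 gives the lower bound and Section 4 the algorithm. Section 5 treats MST models without capping, three-item axioms, and noiseless queries. Proofs are in the appendices.

## 3. Lower bound for models with a needle

In each needle, the special pair can be moved to any of quadratically many positions without changing any other bias. No single output is correct for most of these positions, so an algorithm has to find the pair.

This remains true for an easier task. For even $n$, an *$\epsilon$-top half* is a set $S$ of $n/2$ items with $\tilde p_{x,y}\le\epsilon$ for all $x\notin S$ and $y\in S$.

**Lemma 2.** *Suppose a hereditary model contains a needle type at height $c>\epsilon$. Then finding an $\epsilon$-ranking with probability at least $7/8$ requires $\Omega(n^2/c^2)$ expected comparisons. For even $n$, so does finding an $\epsilon$-top half.*

The proof is in Appendix A. Together with Theorem 1(b), it shows that selecting the top half and ranking have the same dichotomy in regular models.

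## 4. PAC ranking for needle-free models

**Outline.** Throughout this section $\mathcal M$ is regular and needle-free. We first turn the absence of needles into rules that bound the bias of a pair without comparing it. We then split the items into $\mathcal O(\log^3n)$ *ladders*, which are ordered sequences of nearly tied sets. The rules let us account for all pairs between two ladders at near-linear cost. The result is a digraph that contains every preference stronger than $\epsilon$ and few false arcs, and we extract a ranking from it.

### 4.1. Inference rules and probes

**Lemma 3.** *For each $c\in(0,\frac12]$ there are an integer $k\ge1$ and $\eta\in(0,c/8]$ such that every instance of $\mathcal M$ obeys the following rules.*

**R1.** *Let $|W|=k$ and $x,y\notin W$. If every pair in $W\cup\{x,y\}$ other than $\{x,y\}$ has absolute bias at most $\eta$, then $|\tilde p_{x,y}|<c$.*

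**R2.** *Let $(a_i)_{i=-k}^k$ and $(b_i)_{i=-k}^k$ be disjoint sequences of distinct items, and let $\alpha,\beta\ge0$. Suppose $|\tilde p_{a_i,a_j}-\alpha|\le\eta$ and $|\tilde p_{b_i,b_j}-\beta|\le\eta$ for $i<j$, and $|\tilde p_{a_i,b_j}|\le\eta$ for $(i,j)\ne(0,0)$. Then $|\tilde p_{a_0,b_0}|<c$.*

**R3.** *Let $X\ni x$ and $Y\ni y$ be disjoint $\eta$-tied sets of size $k+1$. If $\tilde p_{x',y'}\ge c$ for every $(x',y')\in X\times Y$ other than $(x,y)$, then $\tilde p_{y,x}<c$.*

*If $\mathcal M$ is scale-free, then $k$ and $\eta/c$ can be chosen independently of $c$.*

The rules stay valid when $k$ increases or $\eta$ decreases. Set $\theta_0=\epsilon$. For $i=0,\dots,4$, let $\theta_{i+1}$ be the $\eta$ given by Lemma 3 for $c=\theta_i/4$, and call the resulting rules the *level-$i$ rules*. Thus $\theta_{i+1}\le\theta_i/32$. Fix one $k$ that works at all five levels, and put $\rho=\theta_5$. The algorithm needs no other knowledge of $\mathcal M$. Constants in the probe bounds below depend only on $k$ and $\epsilon/\rho$.

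Capping at $\min(2\epsilon,\frac12)$ keeps the instance in $\mathcal M$ and preserves its $\epsilon$-rankings. From now on $\tilde p$ denotes the capped biases.

To *probe* a pair, compare it $\lceil\frac2{\rho^2}\ln\frac{2n^2}\delta\rceil$ times, cap the empirical bias in the same way, and round to the nearest multiple of $\rho$. Call the result $q_{x,y}=-q_{y,x}$, and set $q_{x,x}=0$. Repeated probes reuse this value, so we may regard the whole table $q$ as drawn in advance. By Hoeffding's inequality and a union bound, with probability at least $1-\delta/2$,

$$|q_{x,y}-\tilde p_{x,y}|<\rho\quad\text{for all }x,y.\tag{1}$$

Until Section 4.7 we fix a table satisfying (1), and expectations refer only to the algorithm's own random choices. Note that $q_{x,y}>0$ implies $x\succ y$.

We write $x\Rightarrow y$ if $q_{x,y}\ge\theta_2/2$, which implies $\tilde p_{x,y}\ge\theta_2/4$. A pair is *clear* if $x\Rightarrow y$ or $y\Rightarrow x$.

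The next lemma says that an item is either nearly tied with a whole tied set or distinguishable from almost all of it.

**Lemma 4.** *Let $i\in\{0,3\}$, let $X$ be $\theta_{i+2}$-tied, and let $W\subseteq X$ with $|W|\ge k$. Call $y$ $i$-close to $W$ if $|q_{y,v}|\le\theta_{i+1}/2$ for all $v\in W$.*

*(a) The $i$-close items include $X$ and form a $\theta_i$-tied set.*

*(b) If $y$ is not $i$-close, then $|\tilde p_{x,y}|>\theta_{i+2}$ for all but at most $k$ items $x\in X$.*

Lemmas 3 and 4 are proved in Appendix B.

### 4.2. PEEL and BUILD-LADDERS

Write $X\succ Y$ if $x\succ y$ for all $x\in X$ and $y\in Y$. A *ladder* is a sequence $S_1\succ S_2\succ\cdots$ of nonempty $\theta_3$-tied sets, called *rungs*. A *chain* is a ladder whose rungs are single items. A *null set* is a set on which $q$ vanishes.

**Lemma 5.** *For any set $U$ and integer $w\ge1$, there is a procedure PEEL that uses $\mathcal O(w^2|U|\log n)$ probes and partitions $U$ into at most $w$ chains and some null sets of size $w+1$.*

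By Lemma 4, a random member of a large null set is a good pivot for quicksort. Set $D=\lceil\log_{3/2}(4n)\rceil$ and $w=4kD$.

**Algorithm 1** SPLIT$(U,d)$

1. If $d=D$, postpone all of $U$ and return.
2. Run PEEL on $U$ and set its chains aside. Let $E$ be the union of its null sets. If $E=\emptyset$, return.
3. Choose $z\in E$ uniformly, let $W$ be its null set, and probe $W\times E$.
4. Set aside, as one rung, the items of $E$ that are $3$-close to $W$.
5. Divide the other items $y\in E$ into $E^+,E^0,E^-$ by the sign of $q_{y,z}$. Postpone $E^0$.
6. Call SPLIT$(E^+,d+1)$ and SPLIT$(E^-,d+1)$.

BUILD-LADDERS calls SPLIT$(U,0)$ with $U$ the set of all items. The calls at each depth are ordered, with descendants of $E^+$ before descendants of $E^-$. At each depth, and for each $j\le w$, it concatenates the $j$th chains of these calls into a ladder. It concatenates their rungs from step 4 into one more ladder. It then repeats on the postponed items until none remain.

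**Lemma 6.** *BUILD-LADDERS partitions the items into ladders. The expected number of ladders is $\mathcal O(\log^3n)$, and the expected number of probes is $\mathcal O(n\log^4n)$.*

Lemmas 5 and 6 are proved in Appendix C.

### 4.3. TIED-TIED

To *settle* a pair $\{x,y\}$ is to give it one of three labels, each with a guarantee:

- *free*, which guarantees $|\tilde p_{x,y}|\le\epsilon$;
- a *sure arc* $x\to y$, which guarantees $x\succ y$;
- a *tentative arc* $x\to y$, which guarantees that $y\Rightarrow x$ does not hold.

A tentative arc $x\to y$ is *false* if $q_{x,y}\le0$. Thus false arcs lie only on unclear pairs. A probed pair is settled at once, as free if $q=0$ and by a sure arc otherwise. A pair keeps the first label it receives. Pairs inside a ladder are settled without any probes.

Call $(X,Y)$ *full* if each $y\in Y$ forms an unclear pair with at most $k$ items of $X$. This property passes to subsets. TIED-TIED takes a full pair of disjoint $\theta_3$-tied sets. Put $r=2k^2+2k4^k$.

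**Algorithm 2** TIED-TIED$(X,Y)$

1. If $|X|<r$ or $|Y|<2k$, probe $X\times Y$ and return.
2. Choose uniform subsets $A_0\subseteq X$ and $B_0\subseteq Y$ of sizes $r$ and $2k$, and probe $A_0\times B_0$. Find $A\subseteq A_0$ and $B\subseteq B_0$, of sizes $2k$ and $k$, whose cross pairs are all clear in the same direction. Assume $a\Rightarrow b$ for all $a\in A$, $b\in B$; otherwise reverse every direction below.
3. Probe $A\times Y$ and $X\times B$. Let $X_0$ be the items of $X$ that are unclear with some item of $B$, and probe $X_0\times Y$.
4. Put $X_1=\{x\in X:x\Rightarrow b\text{ for all }b\in B\}$ and $X_2=X\setminus(X_0\cup X_1)$. Put $Y_2=\{y\in Y:y\Rightarrow a\text{ for some }a\in A\}$ and $Y_1=Y\setminus Y_2$.
5. On unsettled pairs, draw tentative arcs from $X_1$ to $Y_1$ and sure arcs from $Y_2$ to $X_2$.
6. Recurse on $(X_1,Y_2)$ and $(X_2,Y_1)$.

**Lemma 7.** *TIED-TIED settles $X\times Y$ with $\mathcal O((|X|+|Y|)\log n)$ expected probes.*

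### 4.4. TIED-LADDER

This routine takes a $\theta_3$-tied set $X$ and a disjoint ladder $Y$. The size $|Y|$ of a ladder is its number of items.

**Algorithm 3** TIED-LADDER$(X,Y)$

1. If $|X|<k$, probe $X\times Y$ and return.
2. Choose $W\subseteq X$ of size $k$ and probe $W\times Y$. Delete from $Y$ every item that is $0$-close to $W$, and declare its pairs with $X$ free.
3. If $X$ or $Y$ is empty, return. Let $S$ be the middle rung of $Y$, and let $Y^+$ and $Y^-$ be the ladders above and below it. Call TIED-TIED$(X,S)$.
4. Choose $y\in S$, probe $X\times\{y\}$, and divide $X$ into $X^+,X^0,X^-$ by the sign of $q_{x,y}$. Probe $X^0\times Y$.
5. Draw sure arcs from $X^+$ to $Y^-$ and from $Y^+$ to $X^-$. Apply steps 3–5 recursively to $(X^+,Y^+)$ and $(X^-,Y^-)$.

**Lemma 8.** *TIED-LADDER settles $X\times Y$ with $\mathcal O((|X|+|Y|)\log^2n)$ expected probes and creates at most $k|Y|$ false arcs.*

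### 4.5. LADDER-LADDER

Two ladders may have long stretches between which no preference is visible. To exclude a hidden preference there, we use R2. Call a sequence $(a_i)_{i=-k}^k$ of distinct items *uniform* if $q_{a_i,a_j}$ has the same nonnegative value for all $i<j$.

**Lemma 9.** *For any set $X$, one can use $\mathcal O(|X|)$ expected probes to find a set of landmarks $L(X)\subseteq X$, of expected size $\mathcal O(\log n)$, with the following property. Every $x\in X\setminus L(X)$ is the middle term of a uniform sequence whose other terms lie in $L(X)$.*

Given ladders $P$ and $Q$, list each one rung by rung from the top. At *scale* $s$, cut each list into consecutive *blocks* of $s$ items, the last possibly shorter. A block is *flat* if it lies inside one rung, and *steep* otherwise. Number the steep blocks of each ladder $1,2,\dots$ from the top, skipping the flat ones.

**Algorithm 4** LADDER-LADDER$(P,Q)$

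Start with $s$ the least power of two that is at least $|P|+|Q|$, and with $(P,Q)$ as the only active pair of blocks. While active pairs remain, do the following.

1. Settle each active pair that has a flat block by TIED-LADDER.
2. For each other active pair $(X,Y)$, find landmarks and probe $L(X)\times Y$ and $X\times L(Y)$. If all these values are zero, declare $X\times Y$ free. Otherwise choose a nonzero value $q_{x,y}$ with $x\in X$ and $y\in Y$. Mark the pair *down* if it is positive and *up* if it is negative.
3. For each marked pair $(X,Y)$, with steep-block numbers $(i,j)$:
   - if some down-marked pair $(i',j')$ has $i'\ge i+2$ and $j'\le j-2$, draw sure arcs from $X$ to $Y$;
   - if some up-marked pair $(i',j')$ has $i'\le i-2$ and $j'\ge j+2$, draw sure arcs from $Y$ to $X$.
4. Halve $s$. The new active pairs are the pairs of sub-blocks of those marked pairs to which neither case of step 3 applied.

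The pairs that survive step 3 lie along a bounded number of staircases, so only linearly many block pairs are active at each scale.

**Lemma 10.** *Let $N=|P|+|Q|$. LADDER-LADDER settles $P\times Q$ with $\mathcal O(N\log^3n)$ expected probes and creates $\mathcal O(N\log n)$ false arcs.*

Lemmas 7–10 are proved in Appendix D.

### 4.6. EXTRACT

False arcs may create cycles, and we do not know where they are. EXTRACT checks only the tentative arcs that it needs. For each item $y$, it puts the tails of the tentative arcs into $y$ in a uniformly random list. It then repeats two steps until every item has been output.

1. Each remaining item $y$ without a remaining *blocker* resumes scanning its list. It skips items already output and probes the others. It stops when the list ends, or when it finds $x$ with $q_{x,y}>0$, which becomes its blocker.
2. Output the lowest-numbered remaining item that has neither a remaining blocker nor a sure arc from a remaining item.

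**Lemma 11.** *If every pair is settled and there are $f$ false arcs, then EXTRACT outputs an $\epsilon$-ranking, from top to bottom, using $\mathcal O(n\log n+f)$ expected probes.*

### 4.7. Full Algorithm

Run BUILD-LADDERS, then LADDER-LADDER on every two ladders, and then EXTRACT. If there are $\ell$ ladders, the sum of $|P|+|Q|$ over all pairs of ladders is at most $\ell n$. By Lemmas 6, 10 and 11, whenever (1) holds the algorithm outputs an $\epsilon$-ranking and uses

$$\mathcal O\big(n\log^4n+\mathbb E[\ell]\,n\log^3n\big)=\mathcal O(n\log^6n)\tag{2}$$

expected probes. Appendix E proves Lemma 11 and completes the proof of Theorem 1.

## 5. Consequences

Under MST, the capping assumption can be removed. The example behind the earlier lower bounds is then the only obstruction.

**Corollary 12.** *Let $\mathcal M$ be any hereditary model whose instances satisfy MST. If it contains the lone pair at some height, then PAC ranking requires $\Omega(n^2)$ comparisons for all small $\epsilon$ and $\delta\le1/8$. Otherwise the bound of Theorem 1(b) holds for every $\epsilon$.*

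For axioms on three items, the classification is a short check. Up to relabeling, there are six WST triples with biases in $\{0,\pm c\}$. Viewed as digraphs, they are the empty triple, the single arc, the directed path, the out-star, the in-star and the transitive triangle.

**Corollary 13.** *Suppose a regular model consists of all instances whose triples belong to a given closed set. It falls under Theorem 1(a) exactly when, for some $c>0$, that set includes every triple in one of these lists:*

1. *the empty triple and the single arc;*
2. *all five nonempty triples;*
3. *the empty triple, the path and both stars.*

Finally, the dichotomy does not depend on noise. Suppose a query on two vertices returns the arc between them or reports that there is none.

**Corollary 14.** *Let $\mathcal G$ be any class of finite acyclic digraphs closed under isomorphism and induced subgraphs. If $\mathcal G$ includes all sizes of one needle type, then randomized topological sorting in $\mathcal G$ with error at most $1/8$ requires $\Omega(n^2)$ queries. Otherwise there is an always-correct algorithm that uses $\mathcal O_{\mathcal G}(n\log^6n)$ expected queries.*

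The proofs are in Appendix F.

## 6. Conclusion

For WST models closed under deletion and capping, three configurations decide whether PAC ranking is near-linear or quadratic. Two questions remain open.

First, our upper bound has extra logarithmic factors and a constant that involves Ramsey numbers. It does not recover the sharp bound known for SST+STI, and we do not know whether $\mathcal O(n\log n)$ comparisons suffice for every regular needle-free model.

Second, we do not know whether the near-linear versus quadratic dichotomy holds for all hereditary models, including those that are neither MST nor closed under capping.

## A. Proof for Lemma 2

**The instances.** Let $n\ge4$. Split the items into sets $A$ and $B$ of sizes $\lfloor n/2\rfloor$ and $\lceil n/2\rceil$, and put $m=|A||B|$. Define a background instance $I_0$ according to the needle type.

- Lone pair: all biases are zero.
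- Bridge: each of $A$ and $B$ is totally ordered with bias $c$, and cross biases are zero.
- Upset: biases inside $A$ and $B$ are zero, and every item of $B$ beats every item of $A$ with bias $c$.

For an ordered cross pair $e=(u,v)$, the alternative $I_e$ is $I_0$ with $\tilde p_{u,v}$ reset to $c$. For the lone pair and the bridge, we use all $2m$ ordered cross pairs. For the upset, we use the $m$ pairs in $A\times B$. Each $I_e$ is a relabeled sub-instance of the needle of size $n$. By heredity, it is a limit of instances of the model.

**Every output is wrong for at least a quarter of the alternatives.** For the first two types, a fixed ranking is wrong for one orientation of each cross pair. A fixed half $S$ with $|S\cap A|=t$ is wrong whenever $u\notin S$ and $v\in S$. There are $t^2+(n/2-t)^2\ge m/2$ such pairs among the $2m$.

For the upset, a ranking that is correct for $I_e$ places an item of $A$ above an item of $B$ only at the pair $e$. So it is correct for at most one alternative. The half $S=B$ is wrong for every alternative. Any other half contains some $a\in A$ and omits some $b\in B$, and can be correct only for $e=(a,b)$. Since $m\ge4$, the claim follows.

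**Indistinguishability.** Suppose an algorithm has error at most $1/8$ and expected cost at most $T$ on the model. Stop it if it exceeds $16T$ comparisons. By Markov's inequality its error is now at most $3/16$. The output distribution of the stopped algorithm is continuous in the biases. Since $0<\epsilon<c$, instances close enough to $I_e$ have the same correct outputs as $I_e$. Hence its error on each $I_e$ is also at most $3/16$.

Let $N_e$ be the expected number of times it compares the pair $e$ on $I_0$. The average of $N_e$ over the alternatives is at most $16T/m$. Let $\Delta_e$ be the total variation distance between its transcripts on $I_0$ and $I_e$.

Coupling the two runs until $e$ is compared gives $\Delta_e\le\min(1,N_e)\le\sqrt{N_e}$. If $c\le1/4$, one comparison of $e$ has Kullback–Leibler divergence at most $(2c)^2/(3/16)<22c^2$. The chain rule and Pinsker's inequality then give $\Delta_e\le\sqrt{11c^2N_e}$. So for every $c$ we have $\Delta_e\le4c\sqrt{N_e}$. Averaging over $e$ and using concavity,

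$$\frac3{16}\ge\frac14-4c\sqrt{\frac{16T}m}.$$

Thus $T=\Omega(n^2/c^2)$. ∎

## B. Inference rules

### B.1. Proof for Lemma 3

Since $\mathcal M$ is needle-free, for each type and height there are a size $k_0$ and a tolerance $\eta_0>0$ such that no instance of $\mathcal M$ is entrywise within $\eta_0$ of that needle. We may take $\eta_0$ to be at most an eighth of the height. By regularity, no capped sub-instance of an instance of $\mathcal M$ is that close either.

For R1, use the lone pair at height $c$ and take $k=4k_0$. A violation of R1, capped at $c$, would be within $\eta_0$ of that needle. For R3, argue in the same way with the upset and $k=2k_0$.

For R2, let $(k_1,\eta_1)$ work for R1 at $c$, and put $c'=\eta_1/3$. Let $(k_2,\eta_2)$ exclude the bridge at height $c'$. Take $k=\max(k_1,k_2)$ and $\eta=\min(c',\eta_2)$.

If $\alpha\le2c'$, then the $a_i$ form an $\eta_1$-tied set. R1 applies to $a_0$ and $b_0$, with $W$ chosen among the other $a_i$. The case $\beta\le2c'$ is symmetric.

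Otherwise, all forward biases inside both sequences exceed $c'$. If $|\tilde p_{a_0,b_0}|\ge c$, then capping the middle $2k_2+1$ terms of the two sequences at $c'$ gives an instance within $\eta_2$ of the bridge, possibly with the sequences interchanged. This is a contradiction.

Now take the largest $k$ and the smallest $\eta$ among the three rules.

Suppose $\mathcal M$ is scale-free, and let $(k_*,\eta_*)$ work at height $1/2$. A violation at height $c$ with parameters $(k_*,2c\eta_*)$ can be capped at $c$ and multiplied by $1/(2c)$. The result is a violation at height $1/2$, where for R2 we cap and scale $\alpha$ and $\beta$ as well. So $(k_*,2c\eta_*)$ works at height $c$. ∎

### B.2. Proof for Lemma 4

(a) For $x\in X$ and $v\in W$ we have $|q_{x,v}|<\theta_{i+2}+\rho\le\theta_{i+1}/2$, so $x$ is close. Every close item has absolute bias at most $\theta_{i+1}$ with each item of $W$. This gives the required bound for two close items if one of them is in $W$. If neither is, apply R1 at level $i$.

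(b) Since $y$ is not close, $y\notin X$, and some $v\in W$ has $|\tilde p_{y,v}|>\theta_{i+1}/2-\rho\ge\theta_{i+1}/4$. Suppose $k$ items of $X$ had absolute bias at most $\theta_{i+2}$ with $y$. None of them is $v$. Together with $y$ and $v$, they would violate R1 at level $i+1$. ∎

## C. Building ladders

### C.1. Proof for Lemma 5

We first turn $w+1$ nonempty chains $C_1,\dots,C_{w+1}$ into at most $w$ chains and some null sets.

While all the chains are nonempty, probe all pairs of their top items. If every value is zero, remove the tops as a null set. Otherwise some top $u$ of $C_i$ and some top $v$ of $C_j$ have $q_{u,v}>0$. In that case remove $u$ and record $(u,i,j)$. Each new top needs at most $w$ new probes, so the cost is $\mathcal O(w)$ per item.

Once some chain is empty, go through the steps in reverse and reinsert the recorded items. We maintain $w$ output chains, possibly empty, with distinct labels from $\{1,\dots,w+1\}$. The invariant is that no item of the output chain labeled $i$ lies above the top of $C_i$ at that moment of the forward pass, and that this output chain is empty if $C_i$ is empty.

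Initially, use what remains of the $C_i$, omitting one empty chain. Undoing the removal of a null set inserts nothing and only raises the tops, so the invariant persists. To undo a record $(u,i,j)$ there are two cases.

- If label $i$ is in use, put $u$ on top of that output chain.
- Otherwise label $j$ is in use. Since $u\succ v$, we can put $u$ on top of that output chain, and we relabel it $i$.

Both cases preserve the invariant.

PEEL returns singleton chains if $|U|\le w$. Otherwise it recurses on the two halves of $U$, obtaining at most $2w$ chains, and applies the reduction above at most $w$ times. Each of the $\mathcal O(\log n)$ recursion levels costs $\mathcal O(w^2|U|)$ probes. ∎

### C.2. Proof for Lemma 6

By (1), a null set is $\theta_5$-tied. Lemma 4(a) therefore shows that the set in step 4 is $\theta_3$-tied and contains $W$. Also $E^+\succ\{z\}\succ E^-$. So the inputs of the calls at any one depth are ordered by $\succ$, and the concatenations are ladders. Each round of BUILD-LADDERS produces at most $D(w+1)=\mathcal O(\log^2n)$ of them.

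Consider a round that starts with a set $U$, and one call within it. Conditional on $W$, the pivot $z$ is uniform in $W$. By Lemma 4(b) and (1), an item $y$ that is not close has $q_{y,v}=0$ for at most $k$ items $v\in W$. Hence $\Pr(y\in E^0)\le k/(w+1)$. Over all $D$ depths, step 5 postpones at most $|U|/4$ items in expectation.

The rank of $z$ in $E$ under $\succ$ is uniform. Therefore

$$\mathbb E\big[|E^+|^2+|E^-|^2\big]\le\frac2{|E|}\sum_{j=0}^{|E|-1}j^2\le\frac23|E|^2 .$$

The expected sum of the squared input sizes at depth $D$ is thus at most $(2/3)^D|U|^2\le|U|/4$. This also bounds the expected number of items postponed in step 1.

So each round at least halves the expected number of remaining items. The expected number of rounds is $\mathcal O(\log n)$, and the expected sum of their input sizes is at most $2n$. A round on $U$ uses $\mathcal O(Dw^2|U|\log n)=\mathcal O(|U|\log^4n)$ probes. Both bounds follow. ∎

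## D. Settling pairs

### D.1. Proof for Lemma 7

**Step 2 is possible.** By fullness, at most $2k^2$ items of $A_0$ are unclear with some item of $B_0$. The remaining items, of which there are at least $2k4^k$, have at most $4^k$ sign patterns on $B_0$. Choose $2k$ of them with the same pattern as $A$. Choose $k$ positions at which this pattern has the same sign as $B$.

**The labels are valid.** If $y\in Y_2$ and $x\in X_2$, then $y\Rightarrow a\Rightarrow b\Rightarrow x$ for some $a\in A$ and $b\in B$. Hence $y\succ x$.

Let $(x,y)\in X_1\times Y_1$ be unsettled, so that $x\notin A$ and $y\notin B$. The item $y$ is clear with at least $k$ items of $A$, and $y\Rightarrow a$ holds for none of them. So there is a $k$-set $A'\subseteq A$ with $a\Rightarrow y$ for all $a\in A'$. Apply R3 at level 2 to $A'\cup\{x\}$ and $B\cup\{y\}$. It gives $\tilde p_{y,x}<\theta_2/4$, and hence $q_{y,x}<\theta_2/2$. The tentative arc is therefore valid. Steps 3, 5 and 6 cover all pairs.

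**Cost.** Since $|X_0|\le k^2$, a call uses $\mathcal O(|X|+|Y|)$ probes apart from its recursion. Calls at the same depth involve disjoint sets. It remains to bound the expected depth.

Consider the top and the bottom $\lfloor|X|/(8r)\rfloor$ items of $X$ under $\succ$, and the top and the bottom $\lfloor|Y|/(8r)\rfloor$ items of $Y$. With probability at least $1/2$, the samples $A_0$ and $B_0$ avoid all four sets. Suppose they do, and by symmetry suppose that $A$ beats $B$.

The top items of $X$ lie above $A$, and hence above $B$. So neither they nor the items of $A$ are in $X_2$, and $|X\setminus X_2|\ge|X|/(8r)$. Likewise $Y_1$ contains $B$ and the bottom items of $Y$, so $|Y_1|\ge|Y|/(8r)$.

No pair in $(X\setminus X_2)\times Y_1$ enters a recursive call. The expected number of pairs that reach depth $d$ is therefore at most $n^2(1-1/(128r^2))^d$. Hence the expected depth is $\mathcal O(\log n)$. ∎

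### D.2. Proof for Lemma 8

The set $X$ is $\theta_2$-tied. Lemma 4(a) with $i=0$ justifies the free labels in step 2. By Lemma 4(b) and (1), the remaining pair $(X,Y)$ is full. So every call of TIED-TIED is legitimate, and $|X^0|\le k$.

The sure arcs are valid because $X^+\succ\{y\}\succ Y^-$ and $Y^+\succ\{y\}\succ X^-$. All other pairs are probed, passed to TIED-TIED, or passed to the recursion.

The number of rungs halves at each level, so there are $\mathcal O(\log n)$ levels. The calls at one level are disjoint, and by Lemma 7 their total expected cost is $\mathcal O((|X|+|Y|)\log n)$. Finally, every false arc lies on an unclear pair that survives step 2, and there are at most $k|Y|$ such pairs. ∎

### D.3. Proof for Lemma 9

List any set of items in the order $\succ$. The forward values of $q$ are nonnegative and take at most $2\epsilon/\rho+2$ different values. By Ramsey's theorem, there is an $R$, depending only on $k$ and $\epsilon/\rho$, such that any $R$ items include a uniform sequence.

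Start with $U=X$. While $|U|\ge R$, do the following.

1. Choose a uniform subset $T\subseteq U$ of size $R-1$, and probe $T\times U$.
2. Move $T$ from $U$ to $L(X)$.
3. Delete from $U$ every item that is the middle term of a uniform sequence whose other terms lie in $T$.

At the end, move what remains of $U$ to $L(X)$. The required property holds by construction.

In one round, let $x$ be uniform in $U\setminus T$. Conditional on the $R$-set $T\cup\{x\}$, the item $x$ is uniform within that set. So with probability at least $1/R$ it is the middle term of a uniform sequence in that set, and is deleted. Each round thus multiplies the expected size of $U$ by at most $1-1/R$. The expected number of rounds is $\mathcal O(\log n)$, each round adds fewer than $R$ landmarks, and the expected number of probes is $\mathcal O(R^2|X|)$. ∎

### D.4. Proof for Lemma 10

**The labels are valid.** A flat block is $\theta_3$-tied, and every block is a ladder. So Lemma 8 applies in step 1.

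Suppose all the values probed in step 2 are zero. Pairs that involve a landmark have been probed. For any other pair $(x,y)$, take the uniform sequences centered at $x$ and at $y$. Every cross pair of these sequences other than $(x,y)$ involves a landmark, so it has $q=0$. By (1) and R2 at level 0, $|\tilde p_{x,y}|<\epsilon$.

Write $X_i$ and $Y_j$ for the steep blocks. If $i'\ge i+2$, then the block $X_{i+1}$ lies between $X_i$ and $X_{i'}$ and meets two rungs. Hence $X_i\succ X_{i'}$, and similarly in the other ladder. In the first case of step 3, the down mark supplies $x'\in X_{i'}$ and $y'\in Y_{j'}$ with $x'\succ y'$. Therefore

$$X_i\succ\{x'\}\succ\{y'\}\succ Y_j .$$

The second case is symmetric. At scale 1 every block is flat, so every pair is eventually settled.

**Cost.** Fix a scale $s$, a mark, and a value of $i+j$. Among any three pairs with this mark and this sum, the two extreme ones differ by at least 2 in each coordinate, in opposite directions. Step 3 therefore applies to one of them. So at most four marked pairs survive for each value of $i+j$.

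There are at most $N/s+2=\mathcal O(N/s)$ values of $i+j$, and each surviving pair yields at most four pairs of sub-blocks. Hence every scale $s$ has $\mathcal O(N/s)$ active pairs.

By Lemmas 8 and 9, an active pair costs $\mathcal O(s\log^2n)$ expected probes and creates at most $ks$ false arcs. Summing over the $\mathcal O(\log n)$ scales proves the lemma. ∎

## E. Extracting the ranking

### E.1. Proof for Lemma 11

Let $H$ consist of the sure arcs and those tentative arcs that are not false. All its arcs agree with $\succ$, so $H$ is acyclic.

Suppose $\tilde p_{x,y}>\epsilon$. Then $x\succ y$ and $x\Rightarrow y$. The pair cannot be free, and it cannot carry an arc $y\to x$ of either kind. So $x\to y$ is an arc, and it is not false. Hence every topological order of $H$ is an $\epsilon$-ranking.

After step 1, an item has a remaining blocker exactly when some tentative arc of $H$ enters it from a remaining item. Step 2 therefore outputs the lowest-numbered source of the remaining part of $H$. The output is a topological order of $H$, and it does not depend on the random lists.

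Each false arc is probed at most once. Every other probe produces a blocker. Fix $y$, and consider the items in its list whose arcs are not false. When the $j$th of these becomes a blocker, the preceding $j-1$ have already been output. So it is the last of the first $j$ in the fixed output order, an event of probability $1/j$. Thus $y$ has at most $1+\ln n$ blockers in expectation. ∎

### E.2. Proof for Theorem 1

Part (a) follows from Lemma 2.

For (b), let $K=\mathcal O(n\log^6n)$ be the bound in (2). Run the full algorithm, and abandon the run if it requests more than $2K$ probes or reaches a step that cannot be carried out. The latter can happen only if (1) fails. Make up to $\lceil\log_2(2/\delta)\rceil$ runs, with the same table $q$ and fresh random choices. Return the first ranking obtained, or an arbitrary one if every run is abandoned.

If (1) holds, each run finishes with probability at least $1/2$, and every finished run is correct. The total error probability is therefore at most $\delta$. The expected number of probes is at most

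$$4K+\frac\delta2\cdot2K\left\lceil\log_2\frac2\delta\right\rceil=\mathcal O(K).$$

Each probe uses $\mathcal O(\rho^{-2}\log(n/\delta))$ comparisons. For fixed $\mathcal M$ and $\epsilon$, all steps take time polynomial in $n$ and $\log(1/\delta)$. This proves (b).

For (c), suppose $\mathcal M$ is scale-free. If it contains a needle type at some height, then it contains that type at height $2\epsilon$ for every $\epsilon<1/4$. Part (a) then gives $\Omega(n^2/\epsilon^2)$. If it is needle-free, Lemma 3 makes $k$ and $\epsilon/\rho$ independent of $\epsilon$. The constant in (2) then depends only on $\mathcal M$, and each probe costs $\mathcal O(\epsilon^{-2}\log(n/\delta))$ comparisons. ∎

## F. Proofs for the corollaries

### F.1. Proof for Corollary 12

The lower bound is Lemma 2. For the upper bound, let $\mathcal M'$ consist of all capped instances of $\mathcal M$. This model is regular, includes $\mathcal M$, and satisfies MST.

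The bridge and the upset each include items with $\tilde p_{x,y}=\tilde p_{y,z}=c$ and $\tilde p_{x,z}=0$. So neither is a limit of MST instances.

Suppose $\mathcal M'$ contains the lone pair at height $c$. For each size $k$, take instances of $\mathcal M$ whose cappings converge to that needle. Pass to a subsequence along which both the instances and the caps converge. The limiting cap is at least $c$, so the limiting instance is a lone pair of size $k$ and some height $c_k\in[c,\frac12]$.

Let $c_*$ be a subsequential limit of the $c_k$. By heredity, $\mathcal M$ contains the lone pair at height $c_*$. So if $\mathcal M$ contains no lone pair, then $\mathcal M'$ is needle-free, and Theorem 1(b) applies to it. ∎

### F.2. Proof for Corollary 13

The model is closed under limits. So it contains a needle type at height $c$ exactly when all triples occurring in those needles are allowed. By inspection, the three lists are the triples that occur in the lone pair, the bridge and the upset, respectively. ∎

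### F.3. Proof for Corollary 14

For $G\in\mathcal G$ and $0<c\le\frac12$, give bias $c$ to each arc of $G$ and bias $0$ to each nonadjacent pair. These instances form a regular model. It contains a needle type exactly when $\mathcal G$ includes all sizes of that type. Take $c=1/2$ and $\epsilon=1/4$, so that the $\epsilon$-rankings are the topological orders.

The coupling bound $\Delta_e\le\sqrt{N_e}$ in Appendix A also holds for exact queries, which gives the lower bound.

In the needle-free case, one exact query followed by rounding implements a probe, and (1) always holds. The algorithm of Section 4.7 is then always correct, and (2) bounds its expected number of queries. ∎
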